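# The exact price of simulation in anytime-valid testing on a quantum computer

Claude

*Autonomous unpublished manuscript*

## Abstract

We test $H_0:Q=P_0$ against $H_1:Q=P_1$ on a stream of ordinary data, when the null is given by a simulator and the test must be anytime-valid whatever that simulator is. With $K$ simulated samples per observation, the best growth rate falls short of $\mathrm{KL}(P_1\|P_0)$ by an amount of order $1/K$. We determine what is possible when the simulator can be run coherently on a quantum computer. Retaining a fraction $1-\varepsilon$ of the oracle rate requires $\frac{\chi}{\pi}\log\frac1\varepsilon+O(1)$ calls per observation, where $\chi^2=\chi^2(P_1\|P_0)$, and this many suffice. For weak signals we find the optimal efficiency at every budget in closed form: a curve given by complete elliptic integrals replaces the classical $K/(K+1)$. The first result extends to dependent data streams.

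## 1 Introduction

A collider search compares recorded events with two models, the Standard Model $P_0$ and an extension $P_1$. If the likelihood ratio $\Lambda=dP_1/dP_0$ were known, the product of its values would be the ideal measure of evidence. It may be monitored continuously, and under $H_1$ it grows at the optimal exponential rate $D=\mathrm{KL}(P_1\|P_0)$. In practice the models are expensive computer programs. One therefore wants to know how much evidence can be certified with $K$ runs of the program per recorded event.

Forré and Brenner [1] normalise a learned score by $K$ fresh null simulations; see [2, 3, 4] for related constructions. Their test is valid for every simulator, and with the ideal score its rate is at least $D-\log(1+\chi^2/(K+1))$. Sampling cannot improve the order of this penalty. The best rate obtainable from samples is

$$\min_P\{\mathrm{KL}(P_1\|P)+K\cdot\mathrm{KL}(P_0\|P)\},$$

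by work of Gutman [5], of Turner, Ly and Grünwald [6] and, in full generality, of Ramdas [7]. For large $K$ it is about $D-\chi^2/(2K)$. For weak signals it is about $DK/(K+1)$, which the normalised score already attains [4].

A program can also be compiled into a reversible circuit and run in superposition [8, 9]. We ask for the price of simulation under this form of access, with the recorded data remaining classical. We show that:

1. The optimal penalty has exact order $\exp(-\pi K/\chi)$ (Theorem 3.1). It is exponentially small, but no finite budget removes it.
2. For weak signals the optimal efficiency is an explicit function of $K/\chi$ (Theorem 3.2). Far fewer calls than observations are then needed.
3. The constant $\chi/\pi$ persists for dependent streams (Theorem 4.1), a setting raised in [1] and studied for sampling in [4].

The closest quantum work concerns a single accuracy and confidence level. Kothari and O'Donnell [9] estimate means optimally up to constants, and [10, 11] give matching small-error bounds. Running such estimators at dyadic accuracies would give an upper bound of order $\log(1/\varepsilon)$ in item 1. What is new here is the converse, the sharp constant and the exact curve.

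We borrow the unitary of [9], phase estimation with a designed window [12], and the polynomial method [13]. Band-limitedness was used to obtain a sharp constant in quantum metrology in [14]. The analytic tools are classical: the logarithmic integral [15], discretisation of potentials [16], and the superposition of extremal functions used by Buyarov and Rakhmanov [17].

## 2 Anytime-valid hypothesis testing with coherent simulators

The sample space $\Omega$ is finite. None of our bounds depends on its size.

**Definition 2.1 (Simulators, see [8, 9]).** A *simulator* is a unitary $U$ on $\mathbb C^\Omega\otimes\mathcal H$, with $\mathcal H$ finite-dimensional. Its *law* $P_U$ is the distribution obtained by measuring the first register of $\psi:=U|0\rangle$. A *call* is one application of $U$ or $U^{-1}$, possibly controlled.

Every randomised circuit gives a simulator, and one call produces one ordinary sample.

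**Definition 2.2 (Validity and growth rate).** A *$K$-procedure* is a quantum algorithm that reads classical data $X_1,X_2,\dots\overset{\text{i.i.d.}}\sim Q$, makes at most $Kt$ calls up to time $t$, and outputs numbers $W_t\ge0$. It is *valid* if, for every simulator $U$ and $Q=P_U$,

$$\mathbb P(\exists t:\ W_t\ge1/\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1].$$

It *achieves rate $R$* if $\liminf_t t^{-1}\log W_t\ge R$ almost surely whenever $Q=P_1$ and $P_U=P_0$. Let $R_K$ be the supremum of the rates achieved by valid $K$-procedures, and put

$$K^*(\varepsilon):=\inf\{K:R_K\ge(1-\varepsilon)D\}.$$

A procedure may be tailored to $(P_0,P_1)$, but it must stay valid for all simulators. This makes our converses stronger. Remark 3.10 explains how the tailoring is learned.

**Notations 2.3.** Assume $P_1\ll P_0$ and $P_1\ne P_0$, and set $\Lambda:=1$ outside the support of $P_0$. Put

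$$\chi:=\sqrt{\chi^2(P_1\|P_0)},\qquad y:=\frac{\Lambda-1}{\chi},\qquad b:=\max|y|.$$

Then $\mathbb E_{P_0}y=0$, $\mathbb E_{P_0}y^2=1$ and $\mathbb E_{P_1}y=\chi$. Consequently $b\ge1$, $\chi\le b$ and $D\le\chi^2\le b\chi$.

**Lemma 2.4 (Blocks).** Let $E\ge\frac12$ be bounded and computed from $n$ observations and at most $Kn$ calls. Suppose that $\mathbb E[E]\le1$ whenever $Q=P_U$. Then the product of independent copies of $E$ over completed blocks is a valid $K$-procedure, and its growth rate is $n^{-1}\mathbb E[\log E]$.

This follows from Ville's inequality (Theorem A.1) and the strong law. The factors are log-bounded, so a positive rate also gives the geometric type-II error bounds of [1].

## 3 Construction of optimal e-variables in the coherent setting

We first state the main results.

**Theorem 3.1 (Optimal simulation budget, see Proof B.5).** For every $\varepsilon\in(0,1)$,

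$$\frac\chi\pi\log\frac1{8b^2\varepsilon}\ \le\ K^*(\varepsilon)\ \le\ \frac\chi\pi\Big(\log\frac1\varepsilon+7\Big)+3b^4D .$$

In particular, $D-R_K$ lies between two positive multiples of $D\exp(-\pi K/\chi)$, with constants depending only on $b$.

For $k\in(0,1)$ let $\mathbf K,\mathbf E$ be the complete elliptic integrals of the first and second kind with modulus $k$. Let $\mathbf K',\mathbf E'$ be those with modulus $\sqrt{1-k^2}$. Define

$$\kappa(k):=\frac2\pi(\mathbf K-\mathbf E),\qquad r(k):=\frac2\pi\big(k^2\mathbf K\mathbf K'-\mathbf E'(\mathbf K-\mathbf E)\big).$$

The map $\kappa$ is an increasing bijection from $(0,1)$ to $(0,\infty)$.

**Theorem 3.2 (Exact efficiency for weak signals, see Proof B.6).** Fix $k\in(0,1)$. Along every sequence of pairs $(P_0,P_1)$ and budgets $K$ with $\chi\to0$, $b$ bounded and $K/\chi\to\kappa(k)$,

$$R_K/D\longrightarrow r(k).$$

The usual expansions of elliptic integrals give $r\sim\kappa\log(1/\kappa)$ as $\kappa\to0$, and $1-r\sim8\exp(-\pi\kappa-2)$ as $\kappa\to\infty$. The table compares the optimal budgets per observation in this limit.

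| $k^2$ | efficiency $r$ | coherent calls | ordinary samples |
|---|---|---|---|
| 0.5 | 0.661 | $0.32\,\chi$ | 2.0 |
| 0.9 | 0.946 | $0.94\,\chi$ | 17.5 |
| 0.99 | 0.995 | $1.71\,\chi$ | 197 |

We now build the e-variables. If the simulator has law $P$ and $\mu=\mathbb E_Py$, then betting $\Lambda$ on $n$ observations from $P$ has expectation $(1+\chi\mu)^n\le e^{n\chi\mu}$. To offset this we need a subroutine that passes when $P=P_0$, and otherwise passes with probability at most about $e^{-n\chi\mu}$. This tail bound must hold at all sizes of $\mu$ simultaneously.

**Notations 3.3.** For the next three results, $y$ is any function bounded by $b\ge1$, acting diagonally on $\mathbb C^\Omega$, and $U$ is any simulator. Put $\mu:=\mathbb E_{P_U}y$ and $v:=\mathbb E_{P_U}y^2$. Following [9], define

$$V:=S\Gamma,\qquad S:=2|\psi\rangle\langle\psi|-I,\qquad\Gamma:=\frac{1+iy}{1-iy}.$$

The reflection $S$ costs two calls. An *eigenphase* is a $\varphi\in[-\pi,\pi]$ such that $e^{i\varphi}$ is an eigenvalue of $V$.

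**Lemma 3.4 (Eigenphases, see Proof B.1).** Every eigenphase with $|\varphi|\le1/(2b)$ satisfies

$$\Big|\mu-\frac{1+v}2\varphi\Big|\le b^3\varphi^2 .$$

If $\mu=0$, then $V$ fixes $(1-iy)\psi$.

Let $\mathcal P_h$ denote convolution with the Poisson kernel $h/(\pi(s^2+h^2))$.

**Definition 3.5 (Profiles and their cost).** The *cost* of a bounded continuous function $G$ on $\mathbb R$ is

$$\mathcal C(G):=\sup_{\varphi,\,h>0}\frac{\mathcal P_hG(\varphi)-G(\varphi)}h=\sup_{\varphi,\,h>0}\frac1\pi\int_0^\infty\frac{G(\varphi+s)+G(\varphi-s)-2G(\varphi)}{s^2+h^2}\,ds .$$

A *profile* is a continuous $2\pi$-periodic function of finite cost that vanishes at $0$ and is positive elsewhere in $[-\pi,\pi]$.

**Lemma 3.6 (Windows, see Proof B.2).** For every profile $G$ there are trigonometric polynomials $p_n$ of degree at most $\lceil n\,\mathcal C(G)/2\rceil$ such that $p_n(0)=1$ and, uniformly,

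$$n^{-1}\log|p_n|^2\le-G+o(1).$$

**Proposition 3.7 (Certificates, see Proof B.3).** Fix a profile $G$ and $K_0>0$. For each $n$ there is a subroutine with output "pass" or "fail" that makes at most $n(\mathcal C(G)+K_0)+o(n)$ calls and has the following properties.

(a) For every simulator, with the minimum taken over its eigenphases,

$$\mathbb P(\text{pass})\le\exp\Big(-n\min_\varphi G(\varphi)-\frac{2nK_0(v-1)^2}{b^4}+o(n)\Big).$$

(b) If $\mu=0$ and $v=1$, then $\mathbb P(\text{fail})=O(e^{-c\sqrt n})$ for some $c>0$.

The error terms depend only on $G$, $K_0$ and $b$.

Return to the score $y$ of Notations 2.3. With a suitable profile and a small $\delta>0$, the e-variable behind Theorem 3.1 is

$$E:=\frac12+\frac12\,e^{-n\delta}\,\mathbb 1\{\text{pass}\}\cdot\min\Big(e^{nD},\prod_{i=1}^n\Lambda(X_i)\Big).\tag{1}$$

For the converses we rotate the simulator towards the alternative. Put $P_\theta:=(\cos\theta+y\sin\theta)^2P_0$. This is a probability distribution, and $\theta=0$ gives $P_0$. The subscript $1$ continues to denote the alternative.

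**Lemma 3.8 (Reduction to polynomials, see Proof B.4).** Suppose a valid $K$-procedure achieves rate $R$. Then there are trigonometric polynomials $f_t$ of degree at most $2Kt$, with $0\le f_t\le1$ on $\mathbb R$ and $f_t(0)\to1$, such that

$$t^{-1}\log f_t(\theta)\le\mathrm{KL}(P_1\|P_\theta)-R+o(1)\qquad\text{uniformly in }\theta\in[0,\tfrac1{3b}].$$

**Remark 3.9 (The origin of the logarithm).** The profile must rise with slope $\chi$ on one side of zero, and may stay flat on the other. Its cost then contains the integral $\frac1\pi\int\chi\,ds/s$, which diverges at zero. Giving up a fraction $\varepsilon$ of the rate rounds off the corner and cuts off the integral. The converse produces the same integral from the Poisson formula.

**Remark 3.10 (No densities are needed).** The e-variable (1) uses the pair only through a score and the numbers $\chi,b,D$. Build it from slightly larger numbers $\chi',b',D'$, with $D'\le b'\chi'$, read off a pilot simulation. Inequality (4) in Proof B.5 holds for every function bounded by $b'$. Hence (1) is an e-variable for every trained score $1+\sigma\hat y\ge0$ with $0\le\sigma\le\chi'$ and $|\hat y|\le b'$.

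For fixed $n$ the e-power is lower semicontinuous in $(\sigma,\hat y)$. Indeed, the only threshold involving $\hat y$ is a strict inequality, and everything else is continuous. So if $(\sigma,\hat y)\to(\chi,y)$ during training, as happens for empirical frequency ratios, the limiting e-power is at least that of $\Lambda$. As in [1], training takes place beforehand and is not counted in $K$.

## 4 Dependent data streams

Now let $P_0(\cdot|z)$ and $P_1(\cdot|z)$ be laws for the next observation given the history $z$. A simulator is a family $(U_z)$, and a call applies $\bigoplus_zU_z$ or its inverse. Validity is required for every such family when the data have conditional laws $P_{U_z}$.

Assume $P_1(\cdot|z)\ll P_0(\cdot|z)$. Define $\Lambda_z,\chi_z,y_z,D_z$ from the conditional laws, with $y_z:=0$ if $\chi_z=0$. Write $Z_t=(X_1,\dots,X_{t-1})$.

**Theorem 4.1 (Dependent streams, see Proof B.7).** Suppose $|y_z|\le b$ for all $z$, and that almost surely under the alternative

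$$\frac1t\sum_{i\le t}\chi_{Z_i}\to\chi,\qquad\frac1t\sum_{i\le t}D_{Z_i}\to D,$$

for constants $\chi,D>0$. Then for every $\varepsilon\in(0,1)$,

$$\frac\chi\pi\log\frac{\chi^2}{8b^2\varepsilon D}\ \le\ K^*(\varepsilon)\ \le\ \frac\chi\pi\Big(\log\frac1\varepsilon+7\Big)+3b^4D .$$

One certificate, run on a superposition of the observed histories, covers a whole block. The resulting constant is the average of the $\chi_z$, which can be much smaller than their root mean square.

## 5 Discussion

With coherent access, the budget needed for efficiency $1-\varepsilon$ drops from order $1/\varepsilon$ to $\frac\chi\pi\log\frac1\varepsilon$. For weak signals the entire trade-off is explicit.

The results count black-box calls on a noiseless quantum computer. The converses use validity for all unitary simulators, so they do not cover tests that inspect the circuit. Validity holds at every level $\alpha$, but optimality concerns the long-run rate, that is, $\alpha\to0$. We have not quantified the block length, so the table is not a prediction for a $5\sigma$ search. For a fixed pair we determine $K^*(\varepsilon)$ only up to a bounded additive term, and we do not treat composite hypotheses.

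## Appendix

### A Theorems

**Theorem A.1 (Ville's inequality).** A non-negative supermartingale starting at $1$ reaches $1/\alpha$ with probability at most $\alpha$.

**Theorem A.2 (Hoeffding's and Bernstein's inequalities).** Let $\bar Y$ be the average of $n$ i.i.d. variables, and let $d\ge0$.

(a) If the variables lie in an interval of length $L$, then $\mathbb P(|\bar Y-\mathbb E\bar Y|\ge d)\le2e^{-2nd^2/L^2}$.

(b) If they are bounded by $b$ and have variance at most $v$, the same probability is at most $2e^{-nd^2/(2v+2bd)}$.

**Theorem A.3 (Maximum principles, see [15, 18]).**

(a) If $f$ is a trigonometric polynomial of degree at most $N$, then for real $x$ and $h>0$,

$$\log|f(x\pm ih)|\le Nh+(\mathcal P_h\log|f|)(x).$$

(b) Consider a plane domain whose boundary contains a segment. A subharmonic function on it that is bounded above, with upper limit at most $c$ at every finite boundary point, is at most $c$.

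(c) A bounded harmonic function on the upper half-plane that is continuous up to $\mathbb R$ is the Poisson integral of its boundary values.

### B Proofs

**Proof B.1 (Lemma 3.4).** Let $V\xi=e^{i\varphi}\xi$ with $\xi\neq0$, and put $s=\tan(\varphi/2)$. Since $|\varphi|\le1/(2b)\le1/2$, we have $|s|\le0.52|\varphi|$, $|s-\varphi/2|\le\varphi^2/40$ and $|sy|\le0.26$. The eigenvalue equation reads

$$(\Gamma+e^{i\varphi})\xi=2\langle\psi,\Gamma\xi\rangle\psi,\qquad\text{where}\quad\Gamma+e^{i\varphi}=\frac{2(1+sy)}{(1-iy)(1-is)}.$$

This operator is invertible, so $\langle\psi,\Gamma\xi\rangle\ne0$. Solving for $\xi$ and substituting gives

$$1=2\langle\psi,\Gamma(\Gamma+e^{i\varphi})^{-1}\psi\rangle=1+i\,\mathbb E_{P_U}\frac{y-s}{1+sy}.$$

Equivalently, $\mu=s\,\mathbb E_{P_U}[(1+y^2)/(1+sy)]$. Therefore

$$\Big|\mu-\frac{1+v}2\varphi\Big|\le\frac{2b^3s^2}{0.74}+\frac{2b^2\varphi^2}{40}\le b^3\varphi^2 .$$

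Finally, $V(1-iy)\psi=S(1+iy)\psi=(1-iy)\psi+2i\mu\psi$. ∎

**Proof B.2 (Lemma 3.6).** Put $M=\mathcal C(G)$ and $d=\lceil Mn/2\rceil$. Let $\hat G_j$ be the Fourier coefficients of $G$.

1.) The functions $\frac1{2\pi}\big(M-(\mathcal P_hG-G)/h\big)$ are non-negative densities of mass $M$ on the circle. The operator $\mathcal P_h$ has Fourier multiplier $e^{-h|j|}$. So, as $h\to0$, these densities converge weakly to a measure $\nu$ of mass $M$ with

$$\int e^{-ijs}\,d\nu(s)=|j|\hat G_j\qquad(j\ne0).$$

Choose points $s_1,\dots,s_{2d}$, depending on $n$, such that $n^{-1}\sum_l\delta_{s_l}\to\nu$ weakly. Put

$$q_n(\varphi):=e^{-id\varphi}\prod_{l=1}^{2d}(e^{i\varphi}-e^{is_l}),\qquad g_n:=n^{-1}\log|q_n|^2 .$$

2.) For $h>0$ we have

$$\log|e^{i\varphi}-1|^2\le h+\log|e^{-h+i\varphi}-1|^2=h-\sum_{j\ne0}\frac{e^{-h|j|}e^{ij\varphi}}{|j|}.$$

The series converges absolutely. Hence $g_n\le Mh+\hat G_0-\mathcal P_hG+o(1)$ uniformly, for each fixed $h$. Letting $h\to0$ gives

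$$g_n\le\hat G_0-G+o(1)\qquad\text{uniformly.}$$

3.) Both $g_n$ and $\hat G_0-G$ have mean zero, the former by Jensen's formula. So the one-sided bound forces $g_n\to\hat G_0-G$ in $L^1$, and thus $\max g_n\ge\hat G_0-o(1)$. A maximiser $\varphi_n$ of $g_n$ then satisfies $G(\varphi_n)\to0$, which implies $\varphi_n\to0$. By uniform continuity of $G$, the polynomial $p_n(\varphi):=q_n(\varphi+\varphi_n)/q_n(\varphi_n)$ has the required properties. ∎

**Proof B.3 (Proposition 3.7).** Write $p_n(\varphi)=\sum_{|j|\le d}a_je^{ij\varphi}$ and $J=2d+1$. Choose $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ and $|p_n|^2\le e^{-n(G-\eta_n)}$. Then choose $\rho_n\to0$ such that $G\ge2\eta_n$ for $\rho_n\le|\varphi|\le\pi$. The subroutine passes if all three of the following steps succeed.

1.) Draw $\lceil K_0n\rceil$ ordinary samples. Succeed if their average of $y^2$ differs from $1$ by less than $n^{-1/4}$. By Theorem A.2(a), this step contributes the term in $v$ to (a) and satisfies (b).

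2.) Prepare $\psi$ and apply a measurement whose success operator is the contraction $(1-iy)/\sqrt{1+b^2}$. Try up to $\lceil\sqrt n\rceil$ times. Each attempt succeeds with probability at least $1/(1+b^2)$, and then leaves a state proportional to $(1-iy)\psi$.

3.) Prepare a counter in the state $\sum_ja_j|j\rangle/\|a\|$ and apply $\sum_j|j\rangle\langle j|\otimes V^j$. This takes $d$ rounds. Round $l$ applies $V=S\Gamma$ if $j\ge l$, and $V^{-1}=\Gamma^{-1}S$ if $j\le-l$. Each round contains a single controlled $S$, so the total is $2d$ calls.

Measure the counter in the basis $J^{-1/2}\sum_je^{ij\omega}|j\rangle$, indexed by $\omega\in\frac{2\pi}J\mathbb Z\cap[-\pi,\pi]$. Succeed if $|\omega|\le\rho_n$.

On an eigenvector with phase $\varphi$, the outcome $\omega$ has probability

$$\frac{|p_n(\varphi-\omega)|^2}{J\|a\|^2}\le|p_n(\varphi-\omega)|^2,$$

because $1=|p_n(0)|^2\le J\|a\|^2$. A general input gives a mixture of these distributions. Summing over at most $J=O(n)$ outcomes and using the uniform continuity of $G$ proves (a).

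If $\mu=0$, the input is fixed by $V$, by Lemma 3.4. Step 3 then fails with probability at most $Je^{-n\eta_n}\le Je^{-\sqrt n}$, which proves (b). ∎

**Proof B.4 (Lemma 3.8).** Fix a simulator $U$ of $P_0$. The vectors $\psi$ and $y\psi$ are orthonormal. Let $U_\theta$ be $U$ followed by the rotation through $\theta$ in their plane. Its law is $P_\theta$, and the entries of $U_\theta^{\pm1}$ are trigonometric polynomials of degree at most one in $\theta$.

Choose $\eta_t\to0$ so that the event $\{W_t\ge e^{t(R-\eta_t)}\}$ has probability tending to one under $(P_1,U)$. For a data sequence $x\in\Omega^t$, let $F_x(\theta)$ be the probability of this event when the procedure is given $x$ and $U_\theta$. Defer all measurements. The final amplitudes have degree at most $Kt$, so $F_x$ has degree at most $2Kt$.

Let $T$ be the set of sequences in the support of $P_1^{\otimes t}$ whose empirical law is within $t^{-1/4}$ of $P_1$. Put

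$$f_t:=\sum_{x\in T}P_1^{\otimes t}(x)F_x .$$

Then $0\le f_t\le1$ and $f_t(0)\to1$. For $\theta\in[0,1/(3b)]$ the function $\log(\cos\theta+y\sin\theta)$ is uniformly bounded. So, uniformly in such $\theta$ and in $x\in T$,

$$P_1^{\otimes t}(x)\le P_\theta^{\otimes t}(x)\exp\big(t\,\mathrm{KL}(P_1\|P_\theta)+o(t)\big).$$

Validity for the simulator $U_\theta$ gives $\sum_xP_\theta^{\otimes t}(x)F_x(\theta)\le e^{-t(R-\eta_t)}$. Combining the two bounds proves the claim. ∎

**Proof B.5 (Theorem 3.1).**

1.) *Lower bound.* Let a valid $K$-procedure achieve rate $D-\delta$ with $\delta>0$. For $0\le\theta\le1/(3b)$, the quantity $a=\cos\theta-1+y\sin\theta$ satisfies $|a|\le\frac76b\theta<\frac12$ and $a\ge y\theta-\frac59\theta^2$. Since $\log(1+a)\ge a-a^2$,

$$\log(\cos\theta+y\sin\theta)\ge y\theta-2b^2\theta^2 .\tag{2}$$

Hence $\mathrm{KL}(P_1\|P_\theta)\le D-2\chi\theta+4b^2\theta^2$. Put

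$$\theta_-:=\frac\delta{2\chi},\qquad\theta_+:=\frac\chi{3b^2}\le\frac1{3b},\qquad w(\theta):=(2\chi\theta-4b^2\theta^2-\delta)_+ .$$

We may assume $\theta_-<\theta_+$, since otherwise (3) below is trivial. By Lemma 3.8, $t^{-1}\log f_t\le-w+o(1)$ on $[\theta_-,\theta_+]$, and $\log f_t\le0$ on all of $\mathbb R$. For $|z|=\rho$, Theorem A.3(a) and $|\theta-z|\le\theta+\rho$ give

$$t^{-1}\log|f_t(z)|\le|\operatorname{Im}z|\Big(2K-\frac1\pi\int_{\theta_-}^{\theta_+}\frac{w(\theta)\,d\theta}{(\theta+\rho)^2}\Big)+o(1).$$

By subharmonicity, the average of the left side over the circle is at least $t^{-1}\log f_t(0)$, which tends to zero. So the bracket is non-negative. Letting $\rho\to0$,

$$2\pi K\ge\int_{\theta_-}^{\theta_+}\frac{w(\theta)}{\theta^2}\,d\theta\ge2\chi\log\frac{\theta_+}{\theta_-}-\frac{4\chi}3-2\chi .$$

Since $\frac32e^{5/3}<8$, we obtain

$$K\ge\frac\chi\pi\log\frac{\chi^2}{8b^2\delta}.\tag{3}$$

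Let $\delta\downarrow\varepsilon D$ and use $D\le\chi^2$.

2.) *The profile.* Put $\rho=\varepsilon D/\chi$ and $c=4b^4\chi$. Let $H(\varphi)$ equal $0$ for $\varphi\le0$, $\varphi^2/(2\rho)$ on $[0,\rho]$, and $\varphi-\rho/2$ for $\varphi\ge\rho$. Define

$$F(\varphi):=\chi H(\varphi)+c\varphi^2,\qquad G:=\min(D,F)\ \text{ on }[-\pi,\pi],$$

and extend $G$ periodically. As $D\le b\chi$, we have $F\ge D$ for $|\varphi|\ge1/(2b)$. In particular $G$ is continuous and $G\le F$ on $\mathbb R$.

Consider the second difference $G(\varphi+s)+G(\varphi-s)-2G(\varphi)$ for $\varphi\in[-\pi,\pi]$. It is non-positive if $G(\varphi)=D$, and otherwise it is at most the second difference of $F$. So it is bounded by both

$$\chi\min(s^2/\rho,\,s)+2cs^2\qquad\text{and}\qquad2D .$$

Using the first bound for $s\le D/\chi$ and the second for larger $s$ gives

$$\mathcal C(G)\le\frac\chi\pi\Big(\log\frac1\varepsilon+3\Big)+\frac8\pi b^4D .$$

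Take $K_0=\chi$ in Proposition 3.7. Since $3+\pi<7$, the certificate fits the claimed budget for large $n$.

3.) *Validity.* We claim that, uniformly over simulators,

$$\mathbb P(\text{pass})\cdot\min(e^{nD},e^{n\chi\mu})\le e^{n\varepsilon D/2+o(n)}.\tag{4}$$

Let $\varphi$ be an eigenphase minimising $G$. If $G(\varphi)=D$, then (4) follows from Proposition 3.7(a). Otherwise $|\varphi|\le1/(2b)$. Lemma 3.4 and the inequality $\frac12(v-1)\varphi\le2(v-1)^2/b^4+b^4\varphi^2/32$ then give

$$\chi\mu-\frac{2\chi(v-1)^2}{b^4}\le\chi\varphi+c\varphi^2\le G(\varphi)+\frac{\chi\rho}2 .$$

Since $\chi\rho=\varepsilon D$, this again yields (4).

If $Q=P_U$, the data are independent of the certificate, and $\prod_i\Lambda(X_i)$ has mean at most $e^{n\chi\mu}$. So with $\delta=\frac34\varepsilon D$ and $n$ large, (1) has mean at most one for every simulator.

4.) *Growth.* If $Q=P_1$ and $P_U=P_0$, the certificate passes with probability tending to one, and $n^{-1}\sum_i\log\Lambda(X_i)\to D$. As $E\ge\frac12$, it follows that

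$$\liminf_n n^{-1}\mathbb E[\log E]\ge D-\delta>(1-\varepsilon)D,$$

uniformly over simulators of $P_0$. Fix a large $n$ and apply Lemma 2.4. ∎

**Proof B.6 (Theorem 3.2).** Write $\kappa=\kappa(k)$ and $r=r(k)$. Constants in $O(\cdot)$ depend only on $k$ and the bound on $b$.

1.) *The extremal function.* We construct a continuous function $u$ on $\mathbb C$, symmetric under conjugation, with the following properties.

(i) It is harmonic outside $\Sigma:=\{x\in\mathbb R:|x|\le k\text{ or }|x|\ge1\}$, and $u-\kappa|\operatorname{Im}z|$ is bounded.

(ii) On $\mathbb R$ it vanishes for $|x|\ge1$ and is negative for $|x|<1$. Moreover $u(x)\le(x^2-r)/2$, with equality for $|x|\le k$.

(iii) We have $u(x+ih)\ge u(x)$ for real $x$ and $h>0$.

For $0<\gamma<1$ and $\operatorname{Im}z>0$ put

$$u_\gamma(z):=\operatorname{Im}\int_1^z\sqrt{\frac{\zeta^2-1}{\zeta^2-\gamma^2}}\,d\zeta .$$

The radicand is never a non-positive real in the open upper half-plane, and we take the principal root. The integrand has positive real part, which gives (iii) for $u_\gamma$. It equals $1+O(\zeta^{-2})$ at infinity, so $u_\gamma-\operatorname{Im}z$ is bounded.

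On $\mathbb R$ the function $u_\gamma$ is even, zero for $|x|\ge1$, and constant on $[-\gamma,\gamma]$. On $(\gamma,1)$ it has derivative $\sqrt{(1-x^2)/(x^2-\gamma^2)}$. Hence

$$u_\gamma(0)=-\int_\gamma^1\sqrt{\frac{1-x^2}{x^2-\gamma^2}}\,dx=-(\mathbf K'-\mathbf E')(\gamma).$$

By Theorem A.3(c), $|u_\gamma-\operatorname{Im}z|\le|u_\gamma(0)|=O(1+\log(1/\gamma))$. On $\gamma<|x|<1$ the integrand is purely imaginary, so the even reflection of $u_\gamma$ is harmonic across these intervals. Now put

$$u:=\int_0^ku_\gamma\,d\kappa(\gamma).$$

Properties (i) and (iii) follow.

For (ii), let $c_j=4^{-j}\binom{2j}j$. Then $\kappa(\gamma)=\sum_{j\ge0}c_jc_{j+1}\gamma^{2j+2}$, and termwise integration gives

$$\int_0^x\frac{d\kappa(\gamma)}{\sqrt{x^2-\gamma^2}}=\sum_{j\ge0}c_jx^{2j+1}=\frac x{\sqrt{1-x^2}}.$$

Therefore, for $0<x<1$,

$$\frac{du}{dx}=\sqrt{1-x^2}\int_0^{\min(x,k)}\frac{d\kappa(\gamma)}{\sqrt{x^2-\gamma^2}}\in(0,x],$$

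and the derivative equals $x$ when $x\le k$.

It remains to compute $u(0)$. With $\partial:=\frac{1-k^2}k\frac d{dk}$, the standard differentiation formulas give

$$\partial(\mathbf K-\mathbf E)=\mathbf E,\qquad\partial\mathbf E'=\mathbf K'-\mathbf E',\qquad\partial(k^2\mathbf K\mathbf K')=\mathbf K\mathbf K'+\mathbf E\mathbf K'-\mathbf K\mathbf E'.$$

They imply $dr=2(\mathbf K'-\mathbf E')\,d\kappa$. As $r(0+)=0$, we get $u(0)=-r/2$. This proves (ii) for $|x|\le1$. In particular $r\le1$, which gives (ii) for $|x|>1$.

2.) *Converse.* Let a valid $K$-procedure achieve rate $R$. Taylor expansion gives $D=\chi^2/2+O(\chi^3)$ and $\mathbb E_{P_1}y^2=1+O(\chi)$. For $0\le\theta\le\chi$ it also gives

$$\log(\cos\theta+y\sin\theta)=y\theta-\tfrac12(1+y^2)\theta^2+O(\chi^3).$$

Hence $\mathrm{KL}(P_1\|P_\theta)=\frac12(\chi-2\theta)^2+O(\chi^3)$. With $f_t$ from Lemma 3.8, put

$$g_t(z):=\frac1{t\chi^2}\log\big|f_t\big(\chi(1+z)/2\big)\big|.$$

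This function is subharmonic, $g_t(-1)\to0$, and $g_t\le(K/\chi)|\operatorname{Im}z|$ by Theorem A.3(a). For a constant $C$ and small $\chi$ we have, uniformly on $[-1,1]$ as $t\to\infty$,

$$g_t(x)\le x^2/2-R/\chi^2+C\chi+o(1).$$

Fix $\lambda\in(1,1/k)$ and put $\tilde u(z):=\lambda^2u(z/\lambda)$. Far enough along the sequence of pairs we have $K/\chi\le\lambda\kappa$. By (i), the function $g_t-\tilde u$ is then bounded above, and it is subharmonic outside $\lambda\Sigma$.

Suppose $R/\chi^2\ge\lambda^2r/2+C\chi$. By (ii), $g_t-\tilde u\le o(1)$ on $\lambda\Sigma$. Theorem A.3(b) extends this bound to the whole plane. At $z=-1$ it gives $0\le\lambda^2u(-1/\lambda)$, which contradicts (ii). Thus $\limsup R_K/D\le\lambda^2r$. Now let $\lambda\downarrow1$.

3.) *The profile.* Let $w:=-u|_{\mathbb R}$. By (i) and Theorem A.3(c), $u(x+ih)=\kappa h-\mathcal P_hw(x)$. So (iii) says that $\mathcal C(w)\le\kappa$. For $\chi\le1$ define a periodic function by

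$$G(\varphi):=\chi^2w(\varphi/\chi-1)+\min(\chi^2,\chi\varphi^2),\qquad|\varphi|\le\pi .$$

On the line, a single copy of the first term costs at most $\chi\kappa$, by scaling. Its periodic copies each have integral $O(\chi^3)$ and lie at distance at least $1$ from $[-\pi,\pi]$, so together they add $O(\chi^3)$. The second term has second differences at most $\min(2\chi s^2,2\chi^2)$, so it costs $O(\chi^{3/2})$.

Thus $G$ is a profile. With $K_0=\chi^{3/2}$, the certificate uses $\chi\kappa+O(\chi^{3/2})$ calls per observation for large $n$.

4.) *Validity and growth.* Put

$$E:=\frac12+\frac12e^{nR}\,\mathbb 1\{\text{pass}\}\,\mathbb 1\Big\{\Big|\frac1n\sum_{i=1}^ny(X_i)-\chi\Big|<n^{-1/4}\Big\}.$$

Let $Q=P_U$, and let $\varphi$ be an eigenphase minimising $G$. By Proposition 3.7(a) and Theorem A.2(b), both indicators equal one with probability at most $e^{-n\Psi+o(n)}$, uniformly in $U$, where

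$$\Psi:=G(\varphi)+\frac{2\chi^{3/2}(v-1)^2}{b^4}+\frac{(\chi-\mu)^2}{2v+2b|\chi-\mu|}.$$

We claim that $\inf_U\Psi\ge\chi^2(r/2-o(1))$ as $\chi\to0$. We may assume $\Psi<\chi^2/2$. The three terms then give, in turn,

$$|\varphi|<\sqrt\chi,\qquad v=1+O(\chi^{1/4}),\qquad\mu=O(\chi).$$

By Lemma 3.4, $\mu=\varphi(1+O(\chi^{1/4}))$, so $\varphi=\mu+o(\chi)$. With $x=\mu/\chi-1$, uniform continuity of $w$ and (ii) yield

$$\Psi/\chi^2\ge w(x)+x^2/2-o(1)\ge r/2-o(1).$$

For any $0<R<\inf_U\Psi$ and large $n$, the variable $E$ has mean at most one for every simulator. Under $(P_0,P_1)$ both indicators equal one with probability tending to one, so $n^{-1}\mathbb E[\log E]\to R$. By Lemma 2.4, efficiency $r(k)-o(1)$ is achieved with budget $\chi(\kappa(k)+o(1))$.

Apply this with any $k_0<k$, which fits within the given budget for small $\chi$. Letting $k_0\uparrow k$ gives $\liminf R_K/D\ge r(k)$. ∎

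**Proof B.7 (Theorem 4.1).** Under the alternative, $y_{Z_i}(X_i)$ and $\log\Lambda_{Z_i}(X_i)$ have conditional means $\chi_{Z_i}$ and $D_{Z_i}$. Their conditional second moments are bounded, because $\Lambda_z\le1+b^2$. By the martingale strong law, their averages converge almost surely to $\chi$ and $D$. Also $\chi\le b$ and $D\le b\chi$, since these inequalities hold for each history.

1.) *Lower bound.* In Proof B.4, rotate every $U_z$ with $\chi_z>0$ through the same angle $\theta$. The matrix entries still have degree at most one. Take for $T$ the sequences whose two averages are within $o(1)$ of their limits, with a tolerance shrinking slowly enough that $P_1(T)\to1$. By (2), on $T$ the path laws satisfy

$$t^{-1}\log(P_1/P_\theta)\le D-2\chi\theta+4b^2\theta^2+o(1).$$

Part 1 of Proof B.5 now applies unchanged and gives (3).

2.) *The block variables.* Put $\eta=\varepsilon/5$ and $\delta=\frac34\varepsilon D$. Use blocks with endpoints $t_{j+1}=\lceil(1+\eta)t_j\rceil$, where $t_0$ is large and $W_{t_0}=1$.

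At the end of a block of length $n$, let $z_1,\dots,z_n$ be its histories and $\bar\chi$ the average of the $\chi_{z_i}$. Declare failure if $|\bar\chi-\chi|>\eta D/b$. Otherwise $\bar\chi>0$, and we form a new simulator: prepare an index $i$ with probability $\chi_{z_i}/(n\bar\chi)$, in superposition, and apply $U_{z_i}$. Each use of it costs one call.

Run the certificate of Proof B.5 on this simulator with the function $(i,x)\mapsto y_{z_i}(x)$. Define $E$ by (1), with $\Lambda_{z_i}(X_i)$ in place of $\Lambda(X_i)$.

3.) *Validity.* Under the null, let $m_i$ be the conditional mean of $\Lambda_{z_i}(X_i)$. The mean $\mu$ of the new simulator satisfies $\sum_i(m_i-1)=n\bar\chi\mu$. Hence, whenever the certificate is run,

$$\prod_im_i\le e^{n\chi\mu+n\eta D}.$$

Apply (4) conditionally on the data, together with $\min(A,B)\le\min(A,C)(1+B/C)$. This gives

$$\mathbb P(\text{pass}\mid\text{data})\min\Big(e^{nD},\prod_i\Lambda_{z_i}(X_i)\Big)\le e^{n\varepsilon D/2+o(n)}\Big(1+e^{n\eta D}\prod_i\frac{\Lambda_{z_i}(X_i)}{m_i}\Big),$$

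with $0/0:=0$. The last product has conditional mean at most one given the preceding blocks. Since $\varepsilon/2+\eta<3\varepsilon/4$, each $E$ is a conditional e-variable once $t_0$ is large. Validity follows from Theorem A.1.

4.) *Growth.* Under the alternative the block averages converge almost surely, because the blocks grow geometrically. The new simulator has $\mu=0$ and $v=1$ exactly. By Proposition 3.7(b) and the Borel–Cantelli lemma, only finitely many blocks fail. So $\log W_{t_j}\ge t_j(D-\delta-o(1))$, and

$$\liminf_tt^{-1}\log W_t\ge\frac{D-\delta}{1+\eta}\ge(1-\varepsilon)D .$$

∎
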